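# The computational price of generalization bounds via distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Ji, Telgarsky and Wang showed that, under a density assumption, a network inherits the generalization bound of its distillation: computation spent on data augmentation offsets the complexity of the original network. This paper determines what that computation is worth when nothing is assumed about the data distribution. For ReLU networks of path norm $B$, with $n$ examples and $m$ augmentation points, the optimal cost of carrying the bound back is $\Theta(\min\{1,B/\sqrt{n+\ln m}\})$. Reading the weights does not help. Unless the polynomial hierarchy collapses, no efficiently checkable certificate improves on the network's own Rademacher bound by more than a constant factor in the worst case, even among networks identically equal to a constant. Under a lattice assumption, the same holds up to a factor $n^\epsilon$ for efficiently computable bounds on networks with Gaussian weights.

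## 1 Overview and main results

A network with enormous generalization bounds, the *teacher*, can often be distilled into a *student* with almost the same outputs and far smaller bounds. Hsu et al. (2021) proved that the teacher then generalizes too. Their method compares the two networks on $m$ synthetic points, so that the teacher's complexity is charged to $m$ rather than to the number $n$ of real examples. It requires a bounded density ratio between the data and the augmentation, which is a property of the unknown distribution.

This raises the question of an exchange rate: **without such an assumption, how many real examples is a given amount of computation worth?**

With unlimited computation, the two networks can be compared on the whole domain, and if they agree, the teacher's complexity costs nothing. With little computation, one can fall back on the teacher's own Rademacher bound. This work shows that no method does much better than picking one of these two strategies. It has three contributions.

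- For data augmentation, the cost of a teacher with path norm $B$ is of order $B/\sqrt{n+\ln m}$. Gaussian augmentation attains this rate (Lemma 1.1), and no adaptive scheme beats it (Theorem 1.2). Both statements are unconditional. Thus doubling the augmentation set is worth a constant number of real examples.

- The same law governs bounds that read the weights and accept an arbitrary witness, with running time in place of $m$ (Theorem 1.3). For polynomial time, the lower bound is tight up to a constant and assumes only $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

- The obstruction already appears for Gaussian weights (Theorem 1.4). Adding random neurons to a linear classifier can leave its outputs nearly unchanged everywhere, yet make every efficient bound vacuous.

### 1.1 The exchange rate for data augmentation

The sample $S$ consists of $n$ iid pairs $(x,y)\sim\mu$, with $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. Given a nonincreasing loss $\psi:\mathbb R\to[0,\infty)$, the risk is $\mathcal R_\mu(f):=\mathbb E\,\psi(yf(x))$. The main examples are the zero-one loss $\mathbf 1[z\le0]$ and the ramp loss $\min\{1,\max\{0,1-z\}\}$.

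With $\sigma$ denoting the ReLU, a shallow network and its *path norm* are
$$h(x)=\sum_c a_c\,\sigma(\langle w_c,x\rangle+b_c),\qquad \|h\|:=\sum_c|a_c|\,(\|w_c\|+|b_c|).$$
For an integer $B\ge1$, let $\mathcal F_B$ contain the networks $h$ and $1-\sigma(h)$ with $\|h\|\le B$. Its Rademacher complexity is $O(B/\sqrt n)$ (Neyshabur et al., 2015).

A *bound* is a randomized procedure $\mathcal B(f,S)$. It is **valid** if, for every $\mu$ and every randomized rule that picks $f$ after seeing $S$,
$$\Pr[\mathcal R_\mu(f)\le\mathcal B(f,S)]\ge0.95 .$$
The coins of $\mathcal B$ are tossed last. Any distribution-free bound that holds uniformly over the class with confidence $0.95$ is valid.

The first result removes the density assumption from Gaussian augmentation. It uses a wide bandwidth, and the largest discrepancy in place of the average one.

**Lemma 1.1.** *Suppose $F:=f-g$ satisfies $|F(x)-F(x')|\le\|M(x-x')\|$ on $\mathbb R^d$ for a matrix with $\|M\|_{\mathrm F}\le\beta$. After $f$ and $g$ are chosen, draw $m\ge2$ points $z_i$, each a training input plus independent $\mathcal N(0,\frac4{\ln m}I)$ noise. Then for every $\mu$, with probability at least $0.99$, the ramp risks satisfy*
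$$\mathcal R_\mu(f)\le\mathcal R_\mu(g)+\max_i|F(z_i)|+\frac{3\beta}{\sqrt{\ln m}}+100e^{-\sqrt m/2}.$$

Every network in $\mathcal F_B$ satisfies this Lipschitz condition with $\beta=B$. So does a deep ReLU network, with $\beta=\|W_1\|_{\mathrm F}\prod_{i\ge2}\|W_i\|_2$.

Let $\eta$ be the largest value of $|f-g|$ on the training and augmentation points. For $f,g\in\mathcal F_B$, the better of Lemma 1.1 and the Rademacher bound gives, with probability at least $0.98$,
$$\mathcal R_\mu(f)\le\mathcal R_\mu(g)+\eta+O\Big(\frac{B}{\sqrt{n+\ln m}}\Big).\tag{1}$$
Although (1) never uses its two resources together, it is optimal, even when teacher and student are both the constant $1$.

**Theorem 1.2.** *There are universal constants $c,C>0$ such that the following holds for all $n,B\ge1$, $m\ge2$ and $d\ge C(n+\ln m)$. Let $\mathcal B$ be valid on $\mathcal F_B$. Suppose it accesses $f$ only through its values at the training inputs and at $m$ adaptively chosen points of $\mathbb R^d$. Then there is a $\mu$ with all labels $+1$ such that, for the teacher $f\equiv1$, with probability at least $0.9$,*
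$$\mathcal B(f,S)\ge\frac34\,\psi\Big(1-\frac{cB}{\sqrt{n+\ln m}}\Big).$$

For the ramp loss, the true risk is zero and the right side is $\frac34\min\{1,cB/\sqrt{n+\ln m}\}$, matching (1).

### 1.2 Bounds that read the weights and a witness

A bound could also inspect the weights, prune them, or solve a relaxation. It could even be handed a witness that was very expensive to find, such as a student together with a proof that it matches the teacher.

To cover all of these, let $\mathcal B(f,S,\pi)$ be a randomized Boolean circuit of size $T$. It reads the weights of $f$, the sample, and a witness $\pi$. In the definition of validity, the rule now picks both $f$ and $\pi$.

Say that $\mathcal B$ **resolves** $\Delta$ if the following holds for every $\mu$ with all labels $+1$, and every network $f\in\mathcal F_B$ that equals $1$ on all of $\mathbb R^d$. With probability at least $1/2$ over $S$, some witness $\pi$ satisfies
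$$\Pr\big[\mathcal B(f,S,\pi)<\tfrac34\psi(1-\Delta)\big]\ge\tfrac23 .$$
This asks very little. The teacher is independent of the sample, and its distillation distance to a constant is zero under every augmentation.

**Theorem 1.3.** *There are a constant $c>0$ and an integer function $s\le v(s)=O(s\operatorname{polylog}s)$ with the following property. Suppose a bound of size $T$ is valid on $\mathcal F_B$ in dimension $d\ge7n+v(s)$ and resolves $cB/\sqrt{n+v(s)}$. Then the unsatisfiable 3-CNF formulas with $s$ clauses are recognized by a nondeterministic circuit of size $(nsT)^{O(1)}$. Consequently:*

1. *Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no family of valid bounds of size $\operatorname{poly}(n)$ in dimension $8n$ resolves $cB/\sqrt{2n}$ for all large $n$.*
2. *Suppose that recognizing these formulas requires nondeterministic circuits of size $2^{\Omega(s)}$. Then there is $v_*=O(n+\ln T\cdot\operatorname{poly}(\ln\ln T))$ such that no valid bound of size $T$ in dimension $d\ge 7n+v_*$ resolves $cB/\sqrt{n+v_*}$.*

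The inclusion $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ would collapse the polynomial hierarchy (Yap, 1983). The assumption in part 1 cannot be weakened. Indeed, "$f\equiv1$" is a $\mathsf{coNP}$ property, so under that inclusion a short witness could prove it, and the dependence on $B$ would disappear.

### 1.3 Gaussian teachers

The teachers behind Theorem 1.3 have carefully designed weights and need $d\gtrsim n$. The next result has neither feature. It rests on *continuous learning with errors* (CLWE) in dimension $k$. For a uniformly random unit vector $\theta\in\mathbb R^k$, the task is to distinguish iid pairs
$$(w,\ 6\sqrt k\,\langle w,\theta\rangle+e \bmod 2\pi),\qquad w\sim\mathcal N(0,I_k),\quad e\sim\mathcal N(0,1),$$
from pairs whose second entry is uniform and independent of the first.

In the normalization of Bruna et al. (2021), the parameters are $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$ and $\beta=1/\sqrt{2\pi}$. Their main theorem turns an efficient distinguisher with non-negligible advantage into an efficient quantum algorithm approximating worst-case lattice problems within polynomial factors.

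**The data.** Start from any population $(\bar x_j,y_j)_{j\le N}$ of labeled unit vectors in $\mathbb R^{d_0}$, with $N\ge10n$. Let $k\ge2$, let $p$ divide $N$, and let $i:[N]\to[p]$ take each value equally often. Append nuisance features:
$$x_j:=\tfrac12\big(\bar x_j,\ \theta_j,\ e_{i(j)}/(12\sqrt k)\big)\in\mathbb R^d,\qquad d=d_0+k+p,$$
where the *tags* $\theta_j$ are iid uniform unit vectors in $\mathbb R^k$. Let $\mu$ be uniform on the pairs $(x_j,y_j)$.

**The network.** Draw independent uniform signs $a_c$ and standard Gaussian vectors $w_c^0,w_c^1$. For $A>0$ and $\rho\in(0,1]$, set
$$h(x):=\frac A\ell\sum_{c=1}^\ell a_c\,\sigma(\langle w_c,x\rangle),\qquad w_c:=\sqrt{1-\rho^2}\,w_c^0+\rho\,w_c^1 .$$
The bound receives $(a,W^0)$ as a *trusted reference*, meaning that it need only be valid for each fixed value of $(a,W^0)$. The choice $\rho=1$ corresponds to having no reference matrix, as in Hsu et al. (2021).

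**Theorem 1.4.** *Set $\Delta:=\frac{\rho A}{4000k}\sqrt{p/N}$, and suppose $\ell\ge100A^2/\Delta^2$. Let a training algorithm turn the weights of $h$ and the sample into a teacher $f$, always with $|f-h|\le D$ on the unit ball. Let $\mathcal B$ be valid, and let training and $\mathcal B$ together take time $T$. Suppose that no algorithm running in time $T+\operatorname{poly}(N,\ell,d)$ has advantage above $1/(100N)$ on $\ell$ samples of $k$-dimensional CLWE. Then, with probability at least $0.8$ over the tags, sample, weights and coins,*
$$\mathcal B(f,S)\ge\tfrac34\,\psi(D-\Delta).$$

For comparison, given the reference, the networks $h$ with $\frac1\ell\sum_c\|w_c^1\|\le2\sqrt d$ have Rademacher complexity at most $2\rho A\sqrt{d/n}$, by contraction. When $p\ge d/2$ and $N\le20n$, this is within a factor $O(k)$ of $\Delta$. If all sizes are polynomial in $n$, then polynomial hardness of CLWE permits $k=\lceil n^\epsilon\rceil$ for any $\epsilon>0$, and subexponential hardness permits $k=\operatorname{polylog}n$.

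### 1.4 Additional notation

Write $[N]=\{1,\dots,N\}$. The standard basis vectors are $e_j$, and $\alpha_J$ is the restriction of $\alpha$ to the coordinates in $J$. A nondeterministic circuit accepts an input if some setting of its auxiliary bits makes it output $1$.

In Section 1.2, weights and data are rational, and each network or point takes $\operatorname{poly}(d,\ln B)$ bits, for a fixed, sufficiently large polynomial. Circuit size counts inputs. In Section 1.3, algorithms may take advice and, as is customary for CLWE, use real arithmetic.

## 2 Illustrative consequences

This section applies the results to the quantities that motivated distillation bounds.

**Test error.** For the zero-one loss, Theorem 1.2 forces the value $3/4$ whenever $n+\ln m\le c^2B^2$. Conversely, (1) becomes nontrivial once $n+\ln m$ is a large multiple of $B^2$. One therefore needs order $B^2$ real examples or $e^{\Omega(B^2)}$ synthetic ones.

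**Distillation distance.** Let $\varsigma$ be the logistic function. For two-class logits $(f,0)$ and $(1,0)$ at temperature $1$, the population distillation distance of Hsu et al. is $2\,\mathbb E|\varsigma(f)-\varsigma(1)|$. On data labeled $+1$, which is all that Theorems 1.2 and 1.3 use, this dominates the risk for $\psi(z)=2\max\{0,\varsigma(1)-\varsigma(z)\}$. Both theorems thus also limit upper confidence bounds on that distance.

**Width dependence.** Suppose a linear student $g$ has $y_jg(x_j)\ge2$ for all $j$, and $|g|\le D$ on the ball. In Theorem 1.4, take $f=g+h$, $\rho=1$, $A=\frac1{200}\sqrt{\ell/d}$, $p\ge d/2$ and $N\le20n$. By contraction,
$$\mathbb E\sup_{\|x\|\le1}|h(x)|\le\frac{2A}\ell\,\mathbb E\Big\|\sum_ca_cw_c\Big\|\le\frac1{100}.$$
So with probability at least $0.99$, the teacher is uniformly within $1$ of the student and has zero test error. An inefficient valid bound can check this closeness and report the student's margin bound, $O(D/\sqrt n)$, at every width.

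On the other hand, $\Delta=\Omega(\sqrt{\ell/n}/k)$. Once $\ell$ exceeds a constant multiple of $D^2k^2n$, every efficient valid bound on the test error is at least $3/4$ with probability at least $0.8$. Here the dependence of bounds on width is a purely computational effect.

**Lazy training.** Take $A=\sqrt\ell$ and $\rho=1$, with $p$ and $N$ as above. Any efficient training of the first layer that stays within Frobenius distance $D$ of its start satisfies $|f-h|\le D$. Projected gradient descent is one example. Efficient bounds without a reference matrix are then vacuous once the number of weights $\ell d$ exceeds a constant multiple of $k^2(1+D^2)n$.

**Scope.** The hard distributions have $O(n)$ atoms, so nothing here contradicts Hsu et al. (2021). The results show that their density assumption cannot be replaced by a feasible amount of computation. They do not apply to bounds that use fresh real data, or that trust how all of the teacher's weights were produced. Whether the factor $k$ in Theorem 1.4 can be reduced remains open.

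## 3 Analysis overview and sketch of proofs

This section describes the main ideas and their origins. Complete proofs are in the appendices.

Each lower bound compares an honest teacher with an overfitted one, which errs on most of the population outside the sample. A valid bound must be large on the second, and hence also on the first if it cannot tell them apart.

Comparisons of this kind are classical. The closest use is by Gastpar et al. (2023), who show that no distribution-free bound is tight for all predictors in overparameterized settings; see also Nagarajan and Kolter (2019). Those obstructions are information-theoretic. They cannot give Theorem 1.3 or the width example above, where an inefficient valid bound is essentially tight. On the positive side, Suzuki et al. (2020) transfer a student's bound by paying a local complexity of the teacher's class, and Bazinet et al. (2026) do so with additional unlabeled real data.

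### 3.1 Data augmentation bounds in Section 1.1

Lemma 1.1 follows from the standard Gaussian shift inequality. Each augmentation point has probability at least $1/(2\sqrt m)$ of landing near a given test point, in the seminorm that the networks can see.

The lower bound needs $N\approx n$ hidden bumps, each located by a $v$-bit secret. Simply adding $N$ bumps gives a path norm bound linear in $N$, and hence only the rate $B/n$. The main construction pays $\sqrt{N+v}$ in total, and this sum is the source of $n+\ln m$.

**Lemma 3.1.** *Fix a list of $K$ clauses, each a disjunction of at most $q$ literals in $v$ Boolean variables. Let $J\subseteq[N]$, sublists $(C_j)_{j\in J}$, a rational $\delta\in(0,1]$, and $B$ be given. Parameterize $\mathbb R^{N+v}$ by*
$$x(\alpha,u):=\Big(\frac\alpha2,\ \frac u{2\lceil\sqrt v\rceil}\Big),$$
*and let $\bar u$ be a point of $\{0,1\}^v$ nearest to $u$. One can construct in polynomial time a network $f\in\mathcal F_B$ with the following properties.*

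*(a) If $j\in J$ and $u\in\{0,1\}^v$ satisfies all of $C_j$, then $x(e_j,u)$ lies in the unit ball and*
$$f(x(e_j,u))\le1-\frac{\delta B}{200\,q\sqrt{N+v}}.$$

*(b) If $\bar u$ violates at least $\delta K$ clauses of every $C_j$, then $f(x(\alpha,u))=1$ for all $\alpha\in\mathbb R^N$.*

The input $\alpha=e_j$ selects the instance $C_j$. A linear lookup would have the right norm, but a mixture of unsatisfiable instances could then act like a satisfiable one. The network instead estimates Euclidean norms of parts of $\alpha$, using random signs, and these cannot cancel.

Hiding one bump from queries is a familiar device; see Back de Luca and Fountoulakis (2026). So is encoding one formula in a ReLU network (Katz et al., 2017; Feischl et al., 2025). What Lemma 3.1 adds is $N$ instances at the optimal total norm.

### 3.2 Witnesses in Section 1.2

To lose only a constant factor, all instances must share one short clause list and have a constant gap. This is a version of the *universal factor graphs* of Feige and Jozeph (2012). Appendix B derives it from known proofs of proximity.

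**Lemma 3.2.** *There are constants $q$ and $\delta>0$ such that, for each $s\ge2$, the following exist: a list of $K$ clauses with at most $q$ literals in $v\ge s$ variables, where $K,v=O(s\operatorname{polylog}s)$; and a polynomial-size circuit mapping each 3-CNF formula $\varphi$ with $s$ clauses to a sublist $C_\varphi$. If $\varphi$ is satisfiable, so is $C_\varphi$. Otherwise every assignment violates at least $\delta K$ clauses of $C_\varphi$.*

Hardness of network verification does not by itself give Theorem 1.3. The bound receives a sample from the very distribution on which the teacher errs, and a reduction cannot draw that sample without solving satisfiable instances. The proof arranges for the sample to have the same law in the honest and overfitted cases, so that it can be fixed as advice. A hybrid argument and the minimax theorem then isolate one formula. Both steps are monotone, and so preserve nondeterminism. This use of advice is in the spirit of instance compression lower bounds (Fortnow and Santhanam, 2011; Drucker, 2015).

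### 3.3 Gaussian teachers in Section 1.3

The tags of unseen examples act as CLWE secrets. They give each neuron one pseudorandom sign per unseen example, correlated with whether the neuron is active there. The neuron's last $p$ weights are built from normalized sums of these signs. They look Gaussian, yet push the output in the wrong direction on every unseen example. Each weight is shared by $N/p$ examples, which produces the factor $\sqrt{p/N}$.

Hiding backdoors in random weights, including by CLWE, is due to Goldwasser et al. (2022); see also Bogdanov et al. (2026). The correlation between a periodic signal and a threshold underlies the hardness results of Diakonikolas et al. (2023) and Tiegel (2023). The additional point here is to plant far more errors than there are dimensions, at nearly the largest size that Rademacher complexity allows.

## References

- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
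- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- A. Back de Luca, K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.
- M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
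- A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 2015.
- U. Feige, S. Jozeph. Universal factor graphs. arXiv:1204.6484, 2012.
- M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.
- L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *JCSS*, 2011.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.
- Y. Gurevich, S. Shelah. Nearly linear time. *Logic at Botik*, 1989.
- D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. arXiv:2104.05641, 2021.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
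- T. Mie. Short PCPPs verifiable in polylogarithmic time with $O(1)$ queries. *Ann. Math. Artif. Intell.*, 2009.
- V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. *ICLR*, 2020.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- C. Yap. Some consequences of non-uniform conditions on uniform classes. *Theor. Comput. Sci.*, 1983.

## A Proofs for Section 1.1

The upper bounds come first.

**Proof of Lemma 1.1.** Let $\xi\sim\mathcal N(0,\frac4{\ln m}I)$ and $E:=\{z:\|Mz\|\le3\beta/\sqrt{\ln m}\}$. Since $\mathbb E\|M\xi\|^2\le4\beta^2/\ln m$, Markov's inequality gives $\Pr[\xi\in E]\ge1/2$. Because $E=-E$, every $b$ with $\|b\|\le2$ satisfies
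$$\Pr[\xi\in b+E]=e^{-\|b\|^2\ln m/8}\;\mathbb E\Big[\mathbf 1_E(\xi)\cosh\frac{\langle b,\xi\rangle\ln m}4\Big]\ge\frac1{2\sqrt m}.$$

Call $x$ *covered* if $z_i-x\in E$ for some $i$. A fixed point of the unit ball is within distance $2$ of every training input, so it is uncovered with probability at most $e^{-\sqrt m/2}$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$ the uncovered points have $\mu$-mass at most $100e^{-\sqrt m/2}$.

At a covered point, $|F(x)|\le\max_i|F(z_i)|+3\beta/\sqrt{\ln m}$. The claim follows because the ramp loss is $1$-Lipschitz with values in $[0,1]$. ∎

**Proof of (1).** Given $\|h\|\le B$, let $M$ have rows $\sqrt{B|a_c|/\|w_c\|}\,w_c$, omitting those with $w_c=0$. Then $\|M\|_{\mathrm F}\le B$, and Cauchy–Schwarz gives
$$|h(x)-h(x')|\le\sum_c|a_c|\,|\langle w_c,x-x'\rangle|\le\|M(x-x')\|.$$
The same matrix works for $1-\sigma(h)$. Stacking the matrices of $f$ and $g$ and multiplying by $\sqrt2$ shows that Lemma 1.1 applies with $\beta=2B$. Its excess term is $\eta+O(B/\sqrt{\ln m})$.

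Alternatively, with probability at least $0.99$, all empirical ramp risks on $\mathcal F_B$ are within $O(B/\sqrt n)$ of their means. The empirical risks of $f$ and $g$ differ by at most $\eta$, so the excess is also at most $\eta+O(B/\sqrt n)$. Take the smaller of the two. ∎

The lower bound starts with the network construction.

**Proof of Lemma 3.1.** Let $\varepsilon\in\{\pm1\}^N$ be uniform on an explicit 4-wise independent family of size $O(N^2)$ (Alon et al., 1986). An expectation over $\varepsilon$ is then a short average of neurons. For $I\subseteq[N]$, put
$$X_I:=\sum_{j\in I}\varepsilon_j\alpha_j,\qquad Q_I:=\mathbb E\,\sigma(X_I)=\tfrac12\mathbb E|X_I|.$$
We have $\mathbb EX_I^2=\|\alpha_I\|^2$ and $\mathbb EX_I^4\le3\|\alpha_I\|^4$. Jensen's inequality and Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ give
$$\|\alpha_I\|/4\le Q_I\le\|\alpha_I\|/2.\tag{2}$$

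For a clause $c$, let $J_c:=\{j\in J:c\in C_j\}$. Let $L_c(u)$ be the sum of its literals, each read as $u_i$ or $1-u_i$. Let $P_c(u)$ be the sum, over the same literals, of
$$|u_i-\bar u_i|=|u_i|+|u_i-1|-|u_i-\tfrac12|-\tfrac12 .$$
Define
$$H:=\frac\delta2\,Q_J-\frac1K\sum_{c=1}^K\Big[\mathbb E\,\sigma\big(X_{J_c}-L_c(u)\big)+P_c(u)\Big].$$

As a function of $x=x(\alpha,u)$, this is a shallow ReLU network. With $r=\lceil\sqrt v\rceil$, its three parts have path norms at most $\sqrt N$, $\;2\sqrt N+(2r+1)q$, and $(12r+7)q$. Hence $\|H\|\le\Lambda:=\lceil40q\sqrt{N+v}\rceil$. Set
$$f:=1-\sigma(BH/\Lambda)\in\mathcal F_B.$$

For (a), note that $\|x(e_j,u)\|^2\le1/2$, $Q_J=1/2$, and every $P_c$ vanishes. If $c\in C_j$, then $|X_{J_c}|=1\le L_c(u)$. If $c\notin C_j$, then $X_{J_c}=0\le L_c(u)$. Thus every bracket is zero and $H=\delta/4$. Since $4\Lambda\le200q\sqrt{N+v}$, part (a) follows.

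For (b), it suffices to show $H\le0$. All brackets are nonnegative, so we may assume $\alpha_J\ne0$. If $\bar u$ violates $c$, then $L_c(\bar u)=0$, and so $|L_c(u)|\le P_c(u)$. Since $\sigma$ is $1$-Lipschitz, the bracket of $c$ is at least
$$Q_{J_c}\ge\frac{\|\alpha_{J_c}\|}4\ge\frac{\|\alpha_{J_c}\|^2}{4\|\alpha_J\|}.$$
Each $j\in J$ belongs to $J_c$ for at least $\delta K$ violated clauses $c$. The average bracket is therefore at least $\delta\|\alpha_J\|/4$, which by (2) is at least $\frac\delta2Q_J$. ∎

**Proof of Theorem 1.2.** Set $N=4n$ and $v=\lceil8\ln(80n(m+n))\rceil$, so that $N+v=O(n+\ln m)$. Any further input coordinates are ignored. Use the list of all $K=2v$ one-literal clauses, with $\delta=1/8$.

Draw independent uniform strings $u^1,\dots,u^N\in\{0,1\}^v$, and let $C_j$ contain the $v$ clauses satisfied by $u^j$. Let $\mu$ be uniform on the points $x(e_j,u^j)$, labeled $+1$. Given $S$, let $J$ be the set of unseen indices, and let $f_S$ be the network of Lemma 3.1. Since $|J|\ge3N/4$, part (a) gives
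$$\mathcal R_\mu(f_S)\ge t:=\tfrac34\,\psi\big(1-cB/\sqrt{n+\ln m}\big)$$
for a universal $c$. By validity, $\mathcal B(f_S,S)\ge t$ with probability at least $0.95$.

Now run $\mathcal B$ on the constant teacher, with the same sample and coins. Given these, its at most $m+n$ evaluation points are fixed, while the strings $(u^j)_{j\in J}$ remain uniform. For one evaluation point $x(\alpha,u)$ and one $j\in J$, Hoeffding's inequality shows that $\bar u$ and $u^j$ differ in fewer than $v/4=\delta K$ places with probability at most $e^{-v/8}$.

By part (b), $f_S$ therefore equals $1$ at all evaluation points, except with probability at most $4n(m+n)e^{-v/8}\le0.05$. When it does, the two runs coincide. So the output on the constant teacher is at least $t$ with probability at least $0.9$. By averaging, this holds for some fixed $u^1,\dots,u^N$. ∎

## B Proofs for Section 1.2

The clause list uses two published results.

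- **Codes** (Spielman, 1996). There are binary codes with constant rate, constant relative distance $2\kappa>0$, and linear-time encoding.
- **Proofs of proximity** (Mie, 2009, building on Ben-Sasson and Sudan, 2008, and Dinur, 2007). Fix $\kappa>0$ and a language of pairs $(s,z)$, $z\in\{0,1\}^b$, decidable in nondeterministic time $O(b\operatorname{polylog}b)$. There is a verifier that knows $s$ and $b$, picks one of $R=O(b\operatorname{polylog}b)$ random strings, and nonadaptively reads $q=O(1)$ bits of $z$ and of a proof. If $(s,z)$ is in the language, some proof is always accepted. If $z$ has relative distance more than $\kappa$ from every $z'$ with $(s,z')$ in the language, every proof is rejected with probability at least $1/2$.

Nondeterministic quasilinear time is the same for random access and Turing machines (Gurevich and Shelah, 1989), so the machine model is immaterial.

**Proof of Lemma 3.2.** Write formulas with variables among the first $3s$, using $O(s\ln s)$ bits, and let $E(\varphi)\in\{0,1\}^b$ be the codeword of $\varphi$. Apply the proximity verifier to the pairs $(s,E(\varphi))$ with $\varphi$ satisfiable. This language is decidable in nondeterministic quasilinear time, by guessing $\varphi$ and an assignment. By repeating random strings, assume $R\ge b$.

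The variables are the bits of $z$ and the at most $qR$ proof bits that are ever read. For each random string and each rejecting answer pattern, include a clause forbidding that pattern. Also include $\lceil R/b\rceil$ copies of each one-literal clause $z_i$ and $\neg z_i$. Then $K\le(2^q+4)R$. Let $C_\varphi$ contain all verifier clauses, together with the one-literal clauses that agree with $E(\varphi)$.

If $\varphi$ is satisfiable, then $E(\varphi)$ and its proof satisfy $C_\varphi$. Otherwise, consider any assignment. If $z$ has relative distance at least $\kappa$ from $E(\varphi)$, it violates at least $\kappa R$ one-literal clauses of $C_\varphi$. If not, it has relative distance more than $\kappa$ from every other codeword, so at least $R/2$ verifier clauses are violated. Thus any rational $0<\delta\le\kappa/(2^q+4)$ works. ∎

**Proof of Theorem 1.3.** Take the list from Lemma 3.2, with $v=v(s)$, and put $N=7n$. Set
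$$c:=\frac{\delta}{200\sqrt7\,q},\qquad t:=\tfrac34\,\psi\big(1-cB/\sqrt{n+v}\big).$$
For each satisfiable $\varphi$, fix an assignment $u(\varphi)$ satisfying $C_\varphi$.

*Step 1: removing the coins.* Take the majority of $O(T)$ independent runs of the test "$\mathcal B(f,S,\pi)<t$". There are at most $2^T$ inputs. So, as in Adleman (1978), some fixed choice of coins accepts every input whose test passes with probability at least $2/3$, and rejects every input whose test passes with probability at most $1/3$. Treating $\pi$ as auxiliary bits gives a nondeterministic circuit $V(f,S)$ of size $T^{O(1)}$.

*Step 2: two experiments.* Let $\mathcal P$ be any distribution on satisfiable formulas, and $\mathcal Q$ any distribution on unsatisfiable ones. Both experiments begin as follows. Draw a uniform subset $U\subset[N]$ of size $4n$, and independent formulas $\varphi_j\sim\mathcal P$ for $j\in U$. Let $\mu$ be uniform on the points $x(e_j,u(\varphi_j))$, $j\in U$, labeled $+1$. Draw $S\sim\mu^n$, with index sequence $I$. The experiments then choose $J$ differently.

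- *Overfitted:* $J$ is a uniform subset of size $3n$ among the indices of $U$ that do not occur in $I$.
- *Honest:* $J=[N]\setminus U$, and the formulas $(\varphi_j)_{j\in J}$ are drawn independently from $\mathcal Q$.

In both, $f$ is the network of Lemma 3.1 for $(C_{\varphi_j})_{j\in J}$.

In the honest experiment, part (b) gives $f\equiv1$, and $f$ is independent of $S$ given $\mu$. By the resolution hypothesis, $V$ accepts with probability at least $1/2$.

In the overfitted experiment, part (a) gives $\mathcal R_\mu(f)\ge t$. Consider the rule that outputs $f$, together with a witness accepted by $V$ whenever one exists. On such a witness, $\mathcal B<t$ with probability more than $1/3$. Validity thus implies that $V$ accepts with probability at most $3\cdot0.05=0.15$.

*Step 3: isolating one formula.* The pair $(I,J)$ has the same law in both experiments. To see this, note that both laws are invariant under permutations of $[N]$, and that in both, $J$ has size $3n$ and avoids $I$. The orbit of such a pair is determined by the pattern of repetitions in $I$. In both experiments, this is the pattern of $n$ uniform draws from $4n$ objects.

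Given $(I,J)$, the formulas that determine $S$ are iid from $\mathcal P$ and independent of those indexed by $J$. Hence $(S,J)$ has the same law in both experiments. The only difference is whether the $3n$ formulas indexed by $J$ come from $\mathcal P$ or from $\mathcal Q$.

Switch these formulas from $\mathcal P$ to $\mathcal Q$ one at a time. Some switch raises the acceptance probability by at least $0.35/(3n)\ge1/(9n)$. By averaging, we can fix $S$, $J$ and the other formulas while keeping this gain. Composing $V$ with the construction of $f$ then gives a nondeterministic circuit $\Gamma$ of size $(nsT)^{O(1)}$, whose input is one formula, such that
$$\mathbb E_{\varphi\sim\mathcal Q}\,\Gamma(\varphi)-\mathbb E_{\varphi'\sim\mathcal P}\,\Gamma(\varphi')\ge\frac1{9n}.\tag{3}$$
The size bound does not depend on $\mathcal P$ or $\mathcal Q$.

*Step 4: all formulas at once.* Consider the finite game in which one player picks a nondeterministic circuit $\Gamma$ of that size, and the other picks an unsatisfiable $\varphi$ and a satisfiable $\varphi'$. The payoff is $\Gamma(\varphi)-\Gamma(\varphi')$. Its mean depends only on the marginal laws of $\varphi$ and $\varphi'$, so (3) shows that the value is at least $1/(9n)$.

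By the minimax theorem, there is a distribution on circuits under which every unsatisfiable formula is accepted with probability at least $1/(9n)$ more than every satisfiable one. By Hoeffding's inequality and a union bound, some list of $O(n^2s\ln s)$ circuits reproduces all these probabilities within $1/(20n)$. A formula is then unsatisfiable exactly when the number of accepting circuits reaches a fixed threshold. A nondeterministic circuit of size $(nsT)^{O(1)}$ checks this by guessing auxiliary bits for each circuit and counting acceptances.

*The consequences.* For part 1, given $s$, take $n=v(s)$. The resulting circuits have size $\operatorname{poly}(s)$, which gives $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. For part 2, take $v_*=v(s)$ with $s=\lceil C\ln(2nT)\rceil$. For a large constant $C$, the size $(nsT)^{O(1)}$ contradicts the assumed lower bound $2^{\Omega(s)}$. ∎

## C Proofs for Section 1.3

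Set
$$\omega:=6\sqrt{2k}\ge12,\qquad \tau:=\frac1{2\omega},\qquad \lambda:=\rho\sqrt{p/N}.$$
Split a weight vector as $w=(\bar w,w',w'')\in\mathbb R^{d_0}\times\mathbb R^k\times\mathbb R^p$. Then
$$\langle w,x_j\rangle=\frac{G_j+\tau w''_{i(j)}}{\sqrt2},\qquad\text{where}\quad G_j:=\frac{\langle\bar w,\bar x_j\rangle+\langle w',\theta_j\rangle}{\sqrt2}.$$

For $J\subseteq[N]$, the experiment $\mathsf E(J)$ draws the tags, and then draws each neuron independently as follows.

1. Draw $a$, $w^0$, and the first two blocks of $w^1$ as in Section 1.3. This determines every $G_j$.
2. For $j\in J$, set $z_j:=\omega G_j+\mathcal N(0,1)\bmod2\pi$, with independent noise. For $j\notin J$, draw $z_j$ independently and uniformly from $[0,2\pi)$.
3. Given these, draw independent signs $b_j$ with means $\sin z_j$, and independent $\zeta_j\sim\mathcal N(0,1)$.
4. Set coordinate $i$ of the third block of $w^1$ to $-a\sqrt{p/N}\sum_{j:\,i(j)=i}y_jb_j|\zeta_j|$.

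For $j\notin J$, the variable $b_j|\zeta_j|$ is a fresh standard Gaussian. In particular, $\mathsf E(\emptyset)$ produces exactly the weights of Section 1.3, independent of the tags.

The first lemma measures the effect of planting one example.

**Lemma C.1.** *In $\mathsf E(\{j\})$, $\Pr[y_jh(x_j)>-\Delta]\le1/100$.*

**Proof.** Condition on the tags, so that the neurons are iid. Consider one neuron, drop the subscript $j$, and put $a':=-ay_j$. Then
$$w''_{i(j)}=\sqrt{1-\lambda^2}\,Z+\lambda a'b|\zeta|,$$
where $G,Z,\zeta$ are standard Gaussians and $a'$, $Z$, $\zeta$, $(G,b)$ are independent. Moreover $\mathbb E[b\mid G]=e^{-1/2}\sin(\omega G)$. The quantity $-y_jh(x_j)$ is $A/\sqrt2$ times the average of $\ell$ independent copies of
$$Y:=a'\,\sigma\big(G+\tau\sqrt{1-\lambda^2}\,Z+\tau\lambda a'b|\zeta|\big).$$

Let $V$ be uniform on $[-1,1]$ and independent of the rest. For all real $u$ and $t$,
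$$\tfrac12\big(\sigma(u+t)-\sigma(u-t)\big)=t\,\Pr[u+|t|V>0].$$
Put $R:=\tau(\sqrt{1-\lambda^2}\,Z+\lambda|\zeta|V)$, and let $\phi$ be the standard Gaussian density. Averaging over $a'$, and then over $b$ and $G$, gives
$$\mathbb EY=\tau\lambda e^{-1/2}\,\mathbb E\big[|\zeta|\,\chi(R)\big],\qquad\text{where}\quad\chi(r):=\int_{-r}^\infty\sin(\omega t)\phi(t)\,dt .$$

Integrate by parts twice, and use $\|\phi'\|_\infty+\|\phi''\|_1=5\phi(1)\le1.25$:
$$\omega\chi(r)\ge\cos(\omega r)\phi(r)-\frac{1.25}\omega\ge\phi(0)\Big(1-\frac{(\omega^2+1)r^2}2\Big)-\frac{1.25}\omega .$$
The second inequality uses $\alpha\alpha'\ge\alpha+\alpha'-1$ for $\alpha,\alpha'\le1$, applied to $\cos(\omega r)$ and $e^{-r^2/2}$.

Since $\mathbb E|\zeta|^3=2\,\mathbb E|\zeta|$ and $\mathbb EV^2=1/3$, we have $\mathbb E[|\zeta|R^2]\le\tau^2\,\mathbb E|\zeta|$. With $\omega\ge12$, it follows that $\omega\,\mathbb E[|\zeta|\chi(R)]\ge0.24\sqrt{2/\pi}$. Therefore
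$$\mathbb EY\ge\frac{0.24\,e^{-1/2}\sqrt{2/\pi}}{2\omega^2}\,\lambda\ge\frac\lambda{1300k},$$
and so $\mathbb E[-y_jh(x_j)]\ge A\lambda/(2000k)=2\Delta$.

Finally, $\mathbb EY^2\le1+\tau^2\le2$, so $h(x_j)$ has variance at most $A^2/\ell\le\Delta^2/100$. Chebyshev's inequality completes the proof. ∎

The second lemma says that planting is invisible without the corresponding tags.

**Lemma C.2.** *Let $J'\subseteq J$. Consider a test that runs in time $T+\operatorname{poly}(N,\ell,d)$ and sees all the weights, together with the tags $\theta_j$ for $j\notin J\setminus J'$. Its acceptance probabilities in $\mathsf E(J)$ and $\mathsf E(J')$ differ by at most $1/100$.*

**Proof.** Remove the indices of $J\setminus J'$ one at a time, and consider the step that removes $j$. Given $\ell$ CLWE challenge pairs, use one pair $(w',z)$ for each neuron. With a fresh standard Gaussian $\xi\in\mathbb R^k$, set the second blocks of $w^0$ and $w^1$ to
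$$\sqrt{1-\rho^2}\,w'+\rho\,\xi\qquad\text{and}\qquad\rho\,w'-\sqrt{1-\rho^2}\,\xi .$$
These are independent standard Gaussians, and they make the second block of $w$ equal to $w'$.

Set $z_j:=z+6\sqrt k\,\langle\bar w,\bar x_j\rangle\bmod2\pi$. Generate everything else, including the other tags, as the experiment prescribes. None of this requires $\theta_j$. A genuine challenge yields the experiment with $j$ planted and with the secret as $\theta_j$. A uniform challenge yields the experiment with $j$ removed. Each of the at most $N$ steps thus changes the acceptance probability by at most $1/(100N)$. ∎

Lemma C.2 is now used twice: to show that planted examples do not interfere with each other, and then to return to Gaussian weights.

**Proof of Theorem 1.4.** Draw the $n$ sample indices, let $J$ be the set of unseen indices, and run $\mathsf E(J)$. Put $t:=\frac34\psi(D-\Delta)$.

Condition on the indices and fix $j\in J$. The event $y_jh(x_j)>-\Delta$ can be tested from the weights and $\theta_j$. By Lemma C.1, and Lemma C.2 with $J'=\{j\}$, it has probability at most $0.02$.

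By Markov's inequality, with probability at least $1-0.02/0.15\ge0.86$, this event occurs for at most $0.15N$ indices of $J$. At most $0.1N$ indices lie outside $J$. So with probability at least $0.86$, at least $3N/4$ examples have $y_jf(x_j)\le D-\Delta$, and then $\mathcal R_\mu(f)\ge t$.

The tags and the reference $(a,W^0)$ are independent of the sample indices. Once they are fixed, $S\sim\mu^n$. Since the tags are almost surely distinct, $S$ determines $J$, and $f$ is a randomized function of $S$. Validity applies and gives
$$\Pr[\mathcal B(f,S)\ge t]\ge0.86-0.05=0.81 .$$

Given the indices, the event $\mathcal B(f,S)\ge t$ can be tested from the weights and the tags outside $J$, by running the training algorithm and then the bound. Lemma C.2 with $J'=\emptyset$ shows that its probability is at least $0.8$ under $\mathsf E(\emptyset)$, which is the Gaussian model of the theorem. ∎
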